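# Multi-objective Bandits: Minimax and Instance-wise Regret for the Generalized Gini Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with $K$ arms and $D$-dimensional costs, where the learner is judged by the Generalized Gini Index (GGI) of its average cost. For GGI weights $w$ of unit sum, horizon $T$ and confidence $1-\delta$, we show that the minimax regret is, up to universal constants,
$$\sum_{d=1}^D w_d\min\left\{1,\sqrt{\frac{K\ln(4/\delta)+\ln(D/d)}{T}}\right\}.$$
We then give a second algorithm, which re-solves a linear program in each round. On every instance, degenerate or not, its regret is within $O(\ln(2/\delta)/T)$ of the least value that the realized noise allows. Its expected regret is $O(\ln T/T)$ on almost every instance.

## 1. Introduction

In a stochastic multi-armed bandit problem, a learner pulls one of $K$ arms per round and sees only the random cost of that arm. Often this cost has $D$ components, such as the wear of each cell of a battery or the delay suffered by each group of users, and all of them should be kept small and balanced. Busa-Fekete, Szörényi, Weng and Mannor (2017) modeled this goal as the minimization of the Generalized Gini Index (GGI) of the average cost vector.

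Their main theorem concerns a gradient method with forced exploration. With probability $1-\delta$, its pseudo-regret is at most
$$2L\sqrt{6D\ln^3(8DKT^2/\delta)/T},\tag{1}$$
where $L$ is the Euclidean Lipschitz constant of GGI, once $T$ exceeds a threshold that depends on the instance. The best bound we know of for general weights and all $T$ follows from Agrawal and Devanur (2014). For weights of unit sum it is $O(\sqrt{K\ln(KDT/\delta)/T})$. Faster rates are known for the related problem of bandits with knapsacks, but with several random resources they rest on non-degeneracy assumptions.

In this paper, we first determine the minimax regret and pseudo-regret jointly in $K$, $D$, $T$, $\delta$ and the weights (Theorems 1 and 2). The rate contains neither $\ln T$ nor $\ln K$. For the classical Gini weights it does not depend on $D$ either.

We then go below this rate on fixed instances. Noise imposes a floor on the regret of any learner. Our main result, Theorem 3, gives an algorithm that comes within $O(1/T)$ of this floor at any fixed confidence, with no assumption on the instance. As a consequence, (1) improves to
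$$2L\sqrt{D\ln(6e/\delta)/T}+O(1/T).$$
On almost all instances, and on a class of degenerate ones, the algorithm is also within $O(\ln T/T)$ in expectation of the best policy that knows the cost distributions (Theorem 4). Its new ingredient is the rule that selects an arm from an optimistic plan: it maximizes the planned number of pulls times the confidence radius.

Sections 2–5 introduce the model, GGI, the optimal policy and the regret. Sections 6 and 7 present and analyze the two algorithms. Section 8 discusses related work and Section 9 concludes. The longer proofs are in the supplementary material.

## 2. Formal setup

An instance consists of $K\ge2$ distributions on $[0,1]^D$. The components of a cost vector may be dependent. The mean of arm $k$ is $\mu_k$, and $\mu$ is the matrix with columns $\mu_1,\dots,\mu_K$. We write $[n]=\{1,\dots,n\}$ and denote the probability simplex of $\mathbb R^K$ by $\mathcal A$.

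In round $t$ the learner chooses $\alpha^{(t)}\in\mathcal A$ based on the past, draws $k_t\sim\alpha^{(t)}$, and observes a fresh sample $X^{(t)}$ of arm $k_t$. After $t$ rounds, $N^{(t)}$ is the vector of pull counts and $\hat\mu^{(t)}$ is the matrix of empirical means. The cumulative cost and the cumulative noise are
$$S^{(t)}=\sum_{\tau\le t}X^{(\tau)},\qquad M^{(t)}=S^{(t)}-\mu N^{(t)}.$$
The process $M^{(t)}$ is a martingale.

## 3. Generalized Gini Index

Fix weights $w_1\ge\dots\ge w_D\ge0$ with sum $1$. Rescaling the weights rescales all regrets by the same factor, so this loses no generality. If $x_{(1)}\ge\dots\ge x_{(D)}$ are the sorted components of $x$, then
$$G(x)=\sum_d w_dx_{(d)}=\max_{\lambda\in P}\langle\lambda,x\rangle,$$
where $P$ is the convex hull of the permutations of $w$. Thus $G$ is monotone, subadditive and positively homogeneous. It satisfies $G(x+c\mathbf 1)=G(x)+c$ and $|G(x)-G(y)|\le\|x-y\|_\infty$. Its Euclidean Lipschitz constant is $L=\|w\|_2$.

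We also use the Lorenz form of GGI. Let $P_i$ be the set of probability vectors in $\mathbb R^D$ with entries at most $1/i$. Then $G_i(x)=\max_{q\in P_i}\langle q,x\rangle$ is the mean of the $i$ largest components of $x$. With $w_{D+1}=0$,
$$G=\sum_{i=1}^Dv_iG_i,\qquad v_i=i(w_i-w_{i+1})\ge0,\qquad\sum_iv_i=1.\tag{2}$$

The GGI of a martingale is controlled by
$$\sigma_T(\delta)=\sum_dw_d\min\left\{1,\sqrt{\ln(2D/(d\delta))/T}\right\}.$$

**Lemma 1.** *Let $Y$ be a sum of $T$ martingale differences in $\mathbb R^D$, each component of which lies in a predictable interval of length $1$. With probability at least $1-\delta$, $G(Y)\le T\sigma_T(\delta)$.*

*Proof.* By the Azuma–Hoeffding inequality, $\mathbb P(Y_d>x)\le e^{-2x^2/T}$ for $x\ge0$. Hence $\mathbb E\exp((Y_d)_+^2/T)\le1+\int_1^\infty u^{-2}du=2$. By Markov's inequality, $\sum_d\exp((Y_d)_+^2/T)\le2D/\delta$ with probability at least $1-\delta$. On this event $Y_{(d)}\le\sqrt{T\ln(2D/(d\delta))}$ for every $d$. Also $Y_{(d)}\le T$ always. ∎

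## 4. Optimal policy

An optimal mixed policy $\alpha^*$ minimizes $G(\mu\alpha)$ over $\mathcal A$, and we write $G^*$ for the minimum. More generally, the best value reachable from an accumulated cost $x$ in $m\ge0$ noiseless rounds is
$$V(x,m)=\min_{n\in m\mathcal A}G(x+\mu n).$$

For $\lambda\in P$, put
$$g(\lambda)=\min_k\langle\lambda,\mu_k\rangle,\qquad\Delta_k(\lambda)=\langle\lambda,\mu_k\rangle-g(\lambda)\in[0,1].$$
The $K$ polytopes $\{\lambda\in P:\Delta_k(\lambda)=0\}$ cover $P$, and $g$ is linear on each. Let $\mathcal V$ be the finite set of all their vertices. The minimax theorem gives
$$V(x,m)=\max_{\lambda\in P}\big[\langle\lambda,x\rangle+mg(\lambda)\big]=\max_{\lambda\in\mathcal V}\big[\langle\lambda,x\rangle+mg(\lambda)\big].\tag{3}$$

The *gap* $\Delta_k$ of arm $k$ is the least positive value of $\Delta_k(\lambda)$ over $\lambda\in\mathcal V$, or $1$ if there is none. **All gaps are positive on every instance.** For $D=1$, the gap of a suboptimal arm is the usual one.

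By (3), $\max_Pg=G^*$. We denote the set of dual optima and its support function by
$$\Lambda^*=\{\lambda\in P:g(\lambda)=G^*\},\qquad h(x)=\max_{\lambda\in\Lambda^*}\langle\lambda,x\rangle.$$

## 5. Regret

Let $\bar\alpha=\frac1T\sum_{t\le T}\alpha^{(t)}$. Following Busa-Fekete et al. (2017), the regret and the pseudo-regret are
$$R^{(T)}=G(S^{(T)}/T)-G^*,\qquad\bar R^{(T)}=G(\mu\bar\alpha)-G^*.$$
We also define the *noise floor*
$$F^{(T)}=\min_{\alpha\in\mathcal A}G(\mu\alpha+M^{(T)}/T)-G^*.$$
This is the regret that would remain if the learner kept its realized noise but could reallocate all of its pulls afterwards, knowing $\mu$.

**Proposition 1.** *For every learner and every sample path,*
$$h(M^{(T)})/T\le F^{(T)}\le\min\{R^{(T)},\,G(M^{(T)})/T\}.$$
*There is $\kappa=\kappa(\mu,w)>0$ such that the first inequality is an equality whenever $\|M^{(T)}\|_\infty\le\kappa T/2$.*

*Proof.* For the upper bounds, take $\alpha=N^{(T)}/T$ and $\alpha=\alpha^*$. For the lower bound, put $x=M^{(T)}/T$ and restrict the first maximum in (3) to $\Lambda^*$.

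Let $\kappa$ be the least value of $G^*-g$ on $\mathcal V\setminus\Lambda^*$, or $1$ if this set is empty. If $\|x\|_\infty\le\kappa/2$, every $\lambda\in\mathcal V\setminus\Lambda^*$ satisfies $\langle\lambda,x\rangle+g(\lambda)-G^*\le-\|x\|_\infty\le h(x)$. Equality then follows from (3). ∎

## 6. Learning algorithm based on a primal–dual game

In this section, $\delta\in(0,1)$, $\ell=\ln(4/\delta)$ and
$$\rho=\sum_dw_d\min\left\{1,\sqrt{\frac{K\ell+\ln(D/d)}T}\right\}.$$
We separate the contributions of the arms and of the objectives:
$$\varepsilon_1=\min\{1,\sqrt{K\ell/T}\},\qquad\varepsilon_2=\sum_dw_d\min\{1,\sqrt{\ln(D/d)/T}\}.$$
Then $\max\{\varepsilon_1,\varepsilon_2\}\le\rho\le\varepsilon_1+\varepsilon_2$.

### 6.1. MO-PD

As in Immorlica et al. (2019) and Kesselheim and Singla (2020), one player weights the objectives, and an adversarial bandit algorithm responds to the weighted costs.

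Our weight player runs capped exponential weights (Warmuth and Kuzmin, 2008) for each term of (2), with a separate step size for each. Our arm player combines the regularizer of Audibert and Bubeck (2009) with implicit exploration (Kocák et al., 2014; Neu, 2015). Neither needs the horizon.

**Algorithm 1: MO-PD($\delta$).** For $t=1,2,\dots$:

1. Set $\gamma_t=\sqrt{\ell/(Kt)}$ and $q_D^{(t)}=\mathbf 1/D$. For $i<D$, set $\eta_{i,t}=2\sqrt{\ln(D/i)/t}$ and
$$q_i^{(t)}=\arg\max_{q\in P_i}\Big[\langle q,S^{(t-1)}\rangle-\eta_{i,t}^{-1}\sum_dq_d\ln(Dq_d)\Big].$$
2. Set $\lambda^{(t)}=\sum_iv_iq_i^{(t)}$ and
$$\alpha^{(t)}=\arg\min_{\alpha\in\mathcal A}\Big[\sum_{\tau<t}\langle\alpha,\hat c^{(\tau)}\rangle-2\sqrt t\sum_k\sqrt{\alpha_k}\Big].$$
3. Pull $k_t\sim\alpha^{(t)}$. Set $c_t=\langle\lambda^{(t)},X^{(t)}\rangle$ and $\hat c_k^{(t)}=c_t\mathbb I\{k=k_t\}/(\alpha_k^{(t)}+\gamma_t)$.

### 6.2. Regret analysis

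**Theorem 1.** *For every instance and every $T\ge1$, with probability at least $1-\delta$, MO-PD($\delta$) satisfies*
$$\max\{R^{(T)},\bar R^{(T)}\}\le13\rho.$$

Since $\sum_d\ln(D/d)\le D$, the Cauchy–Schwarz inequality gives $\rho\le L\sqrt{D(K\ell+1)/T}$. For the classical Gini weights, which satisfy $w_d\le2/D$, Jensen's inequality gives $\rho\le\sqrt{(K\ell+2)/T}$.

If $T<K\ell$, then $\rho=1$ and the theorem is trivial. For $T\ge K\ell$ the proof has three steps.

**Step 1.** The weight player makes the sum of the scalar costs nearly as large as the GGI of the total cost.

**Lemma 2.** *On every sample path, $G(S^{(T)})\le\sum_{t\le T}c_t+T\varepsilon_2$.*

**Step 2.** The arm player has to compete only with the fixed mixture $\alpha^*$, so no union bound over the arms is needed.

**Lemma 3.** *If $T\ge K\ell$, then with probability at least $1-\delta/2$, $\sum_{t\le T}c_t\le TG^*+11T\varepsilon_1$.*

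Both lemmas are proved in Appendix A.

**Step 3.** The two lemmas give $R^{(T)}\le12\rho$. By subadditivity,
$$\bar R^{(T)}\le R^{(T)}+\frac1TG\Big(\sum_{t\le T}(\mu\alpha^{(t)}-X^{(t)})\Big).$$
By Lemma 1, the last term is at most $\sigma_T(\delta/2)\le\rho$ with probability at least $1-\delta/2$. This proves Theorem 1. ∎

### 6.3. Lower bound

**Theorem 2.** *Fix $K\ge2$, $D\ge1$, $T\ge1$, weights $w$ and $\delta\le1/16$. For every learner, even one that knows these parameters, there is an instance with $\mathbb P(R^{(T)}\ge\rho/416)>\delta$. The same statement holds for $\bar R^{(T)}$.*

The proof is in Appendix B. The term $\varepsilon_1$ is already present in scalar bandits (Gerchinovitz and Lattimore, 2016). To obtain $\varepsilon_2$ for arbitrary weights, we hide one biased block of identical objectives at each geometric scale of block sizes.

## 7. Learning algorithm based on re-solving

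### 7.1. MO-RS

The second algorithm is given the horizon $T\ge K$. In each round it plans all remaining pulls optimistically, taking into account the cost already incurred. For $\delta\in(0,1)$, let
$$s=\min\{K,D+1\},\qquad\phi(n)=\sqrt{\frac{\ln(8KDn^2/\delta)}{2n}}.$$
On $n\ge1$, the function $\phi$ decreases, $\sqrt n\,\phi(n)$ increases, and $n\phi(n)\ge1$.

**Algorithm 2: MO-RS($T,\delta$).** Start with one pull of every arm. For $t=K+1,\dots,T$:

1. Set $m=T-t+1$ and $r_k=2\phi(\min\{N_k^{(t-1)},m\})$ for $k\in[K]$.
2. Find a plan $\hat n\in m\mathcal A$, with at most $s$ nonzero entries, that minimizes
$$J(n)=G(S^{(t-1)}+\hat\mu^{(t-1)}n)-\langle r,n\rangle\quad\text{over all }n\in m\mathcal A.$$
3. Pull $k_t\in\arg\max_k\hat n_kr_k$.

Ties are broken by a fixed rule. Minimizing $J$ is a linear program (Ogryczak and Śliwiński, 2003). The value $J(n)$ depends only on the point $\sum_kn_k(\hat\mu_k^{(t-1)}-r_k\mathbf 1)\in\mathbb R^D$, so Carathéodory's theorem provides a minimizer with at most $s$ nonzero entries.

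### 7.2. Regret analysis

On a degenerate instance, the optimal basis of the linear program can change under arbitrarily small perturbations, so we cannot wait for it to settle. We show instead that most pulls belong to some allocation that is optimal in hindsight.

**Theorem 3.** *For every instance and every $T\ge K$, with probability at least $1-\delta$, MO-RS($T,\delta$) satisfies*
$$F^{(T)}\le R^{(T)}\le F^{(T)}+\frac{C_T(\delta)}T,$$
*where*
$$C_T(\delta)=\min\left\{600s^2\sum_{k=1}^K\frac1{\Delta_k}\ln\frac{16KD}{\delta\Delta_k},\ \ 12s\sqrt{KT\ln\frac{8KDT^2}\delta}\right\}.$$

The first expression in the minimum does not depend on $T$, and the algorithm does not know the gaps. The left inequality is part of Proposition 1. We prove the right one in four steps.

**Step 1.** Consider the event that, for all $k\in[K]$, $K\le t\le T$ and $m\in[T]$,
$$\|\hat\mu_k^{(t)}-\mu_k\|_\infty\le\phi(N_k^{(t)}),\qquad\|M^{(T)}-M^{(T-m)}\|_\infty\le m\phi(m).\tag{4}$$
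Apply Hoeffding's inequality to the first $n$ samples of each arm, and the Azuma–Hoeffding inequality to the last $m$ rounds. The event fails with probability at most
$$2(K+1)D\sum_{n\ge1}\frac{\delta}{8KDn^2}\le\delta.$$
The rest of the proof is deterministic and assumes (4). It may therefore use quantities that depend on the future.

**Step 2.** We track the hindsight value as the pulls become fixed, in the manner of Vera and Banerjee (2021). Put
$$U_t=V(M^{(T)}+\mu N^{(t)},\,T-t).$$
Then $U_T-U_0=T(R^{(T)}-F^{(T)})$. Moreover $U_t\ge U_{t-1}$, because adding one pull of $k_t$ to a plan for $U_t$ gives a plan for $U_{t-1}$ with the same value.

Let $\lambda_t\in\mathcal V$ attain the maximum in (3) for $U_t$. With $x=M^{(T)}+\mu N^{(t-1)}$ and $m=T-t+1$,
$$U_t=\langle\lambda_t,x\rangle+mg(\lambda_t)+\Delta_{k_t}(\lambda_t).\tag{5}$$
By (3), the first two terms sum to at most $V(x,m)=U_{t-1}$. Hence
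$$0\le U_t-U_{t-1}\le\Delta_{k_t}(\lambda_t)\le1.\tag{6}$$
Since $\lambda_t\in\mathcal V$, the number $\Delta_{k_t}(\lambda_t)$ is either zero or at least $\Delta_{k_t}$.

**Step 3.** The selection rule bounds this number by the radius of the pulled arm alone, however poorly the other arms are known.

**Lemma 4.** *Under (4), in every round $t>K$, $\Delta_{k_t}(\lambda_t)\le3s\,r_{k_t}$.*

*Proof.* Write $k=k_t$, and note that $x=S^{(t-1)}+M^{(T)}-M^{(T-m)}$. For every $n\in m\mathcal A$, (4) gives
$$\big|G(x+\mu n)-G(S^{(t-1)}+\hat\mu^{(t-1)}n)\big|\le\sum_jn_j\big(\phi(m)+\phi(N_j^{(t-1)})\big)\le\langle r,n\rangle.$$
So $J(n)\le G(x+\mu n)\le J(n)+2\langle r,n\rangle$. Since $\hat n$ minimizes $J$,
$$G(x+\mu\hat n)\le U_{t-1}+2\langle r,\hat n\rangle.$$
In the other direction, $\lambda_t\in P$, (5) and (6) give
$$G(x+\mu\hat n)\ge\langle\lambda_t,x\rangle+mg(\lambda_t)+\sum_j\hat n_j\Delta_j(\lambda_t)\ge U_{t-1}-1+\hat n_k\Delta_k(\lambda_t).$$
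We also have $1\le m\phi(m)\le\langle r,\hat n\rangle$. Therefore
$$\hat n_k\Delta_k(\lambda_t)\le3\langle r,\hat n\rangle\le3s\,\hat n_kr_k,$$
where the last inequality uses the sparsity of $\hat n$ and the choice of $k$. That choice also ensures $\hat n_k>0$, so we may divide by $\hat n_k$. ∎

**Step 4.** Put $\nu_t=\min\{N_{k_t}^{(t-1)},T-t+1\}$. Steps 2 and 3 yield
$$U_T-U_0\le K+\sum_{t=K+1}^T6s\phi(\nu_t)\,\mathbb I\{6s\phi(\nu_t)\ge\Delta_{k_t}\}.\tag{7}$$
Thus a loss can occur only during the first pulls of an arm or during the last rounds. Appendix C bounds the right side of (7) by $C_T(\delta)$, which proves Theorem 3. ∎

### 7.3. Regret vs. pseudo-regret

Like (1), the next bound has a leading term with no power of $K$. It removes the factor $\ln^{3/2}T$ from (1) and makes the dependence on the instance explicit.

**Corollary 1.** *For every instance and every $T\ge K$, with probability at least $1-\delta$, MO-RS($T,\delta/3$) satisfies*
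$$\max\{R^{(T)},\bar R^{(T)}\}\le2\sigma_T(\delta/3)+\frac{C_T(\delta/3)}T\le2L\sqrt{\frac{D\ln(6e/\delta)}T}+\frac{C_T(\delta/3)}T.$$

*Proof.* The algorithm is deterministic, so $T\mu\bar\alpha=S^{(T)}-M^{(T)}$. Hence $\bar R^{(T)}\le R^{(T)}+G(-M^{(T)})/T$. Combine Theorem 3 with $F^{(T)}\le G(M^{(T)})/T$, and apply Lemma 1 to $M^{(T)}$ and $-M^{(T)}$. The last inequality follows from Cauchy–Schwarz and $\sum_d\ln(D/d)\le D$. ∎

### 7.4. Expected regret

The noise floor depends on the learner's own noise, so we also compare with a benchmark that does not. Let $\mathrm{OPT}_T$ be the infimum of $\mathbb ER^{(T)}$ over all learners, including those that know $T$ and the cost distributions. Let $\Sigma_k$ be the covariance matrix of arm $k$. The constants in $O(\cdot)$ below depend on the instance and on $w$.

**Theorem 4.** *On every instance, MO-RS($T,1/T$) satisfies $\mathbb ER^{(T)}=\mathbb Eh(M^{(T)})/T+O(\ln T/T)$. Furthermore:*

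*(i) If $\Lambda^*$ is a single point, which holds for Lebesgue-almost every $\mu$, then*
$$0\le\mathrm{OPT}_T\le\mathbb ER^{(T)}=O(\ln T/T).$$

*(ii) If $\alpha^*$ is unique and $\Sigma=\sum_k\alpha_k^*\Sigma_k$ is positive definite, then both $\mathbb ER^{(T)}$ and $\mathrm{OPT}_T$ equal*
$$\frac{\mathbb Eh(Z)}{\sqrt T}+O\Big(\frac{\ln T}T\Big),\qquad Z\sim\mathcal N(0,\Sigma).$$

The proof is in Appendix D. In case (ii), $\mathbb Eh(Z)>0$ as soon as $\Lambda^*$ contains two points. Regret of order $T^{-1/2}$ is then unavoidable, and MO-RS attains its exact leading constant. Case (i) includes scalar bandits, so the order $\ln T/T$ cannot be improved in general (Lai and Robbins, 1985).

## 8. Related work

The model and both notions of regret come from Busa-Fekete et al. (2017). The problem is a special case of bandits with concave rewards, for which Agrawal and Devanur (2014) introduced optimistic planning and proved the bound quoted in Section 1. Do et al. (2023) treat the contextual version and obtain rates of order $T^{-1/2}$, up to logarithms.

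Kesselheim and Singla (2020) study $\ell_p$ norms of the total cost. For the maximum norm, their bound in expectation already separates a term $\sqrt{\ln D/T}$ from a bandit term $\tilde O(\sqrt{K/T})$. It is the closest predecessor of Theorem 1, and the components of MO-PD are all known. Section 6 adds the exact dependence on arbitrary GGI weights and on the confidence level, together with the matching lower bound.

For bandits with knapsacks, logarithmic regret was obtained by Flajolet and Jaillet (2015), Li, Sun and Ye (2021), Sankararaman and Slivkins (2021), and Kumar and Kleinberg (2022). These works are the closest to Theorem 4(i). Their results need either special structure, such as a single resource or deterministic consumption, or a non-degeneracy condition on the linear program.

Two recent papers solve an optimistic program in every round. Xu (2026) obtains average regret $O(\ln^3T/T)$ when consumption is known and the dual solution is unique with positive resource prices. Ben Yahmed (2026) obtains logarithmic cumulative regret under non-degeneracy, with $\tilde O(\sqrt T)$ constraint violation. In Theorem 3 every component of the cost is random with unknown mean, and neither optimum needs to be unique.

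In online allocation, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) showed that re-solving achieves bounded regret against a hindsight optimum even under degeneracy. Vera, Banerjee and Gurvich (2021) extended this approach, including to a knapsack problem with unknown rewards. The telescoping in Step 2, and the idea of taking an action that the plan uses heavily, come from this line of work. Weighting the planned counts by confidence radii is what lets the argument work when the whole matrix $\mu$ must be learned from bandit feedback.

## 9. Conclusion and future work

We determined the minimax regret of GGI bandits up to universal constants. We also showed that, on any fixed instance, learning adds only $O(\ln(2/\delta)/T)$ to the regret forced by noise.

Three questions remain open. First, our two guarantees come from different algorithms, the second of which needs the horizon, and we do not know whether one algorithm achieves both. Second, the gaps $\Delta_k$ range over all of $\mathcal V$ and can be very small, so the constant $C_T(\delta)$ may be far from optimal. Third, outside the two cases of Theorem 4 we compare with the noise floor but not with $\mathrm{OPT}_T$. A learner may then gain by choosing among optimal mixtures according to their covariances.

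# Supplementary material

## A. Proofs of Lemmas 2 and 3

We begin with the standard inequality for regularized leaders. Let $\psi\ge0$ be continuous and convex on a compact convex set $Q$, with Bregman divergence $\mathcal D_\psi$. Let $\eta_t>0$ be non-increasing, and put $Y_t=y_1+\dots+y_t$. Suppose that $p_t$ maximizes $\langle q,Y_{t-1}\rangle-\psi(q)/\eta_t$ over $q\in Q$, and that $\psi$ is differentiable at $p_t$. Then, for all $p\in Q$,
$$\sum_{t\le T}\langle p-p_t,y_t\rangle\le\frac{\psi(p)}{\eta_T}+\sum_{t\le T}b_t,\qquad b_t=\max_{q\in Q}\Big[\langle q-p_t,y_t\rangle-\frac{\mathcal D_\psi(q,p_t)}{\eta_t}\Big].\tag{8}$$

To see this, put $\Phi_t(Y)=\max_{q\in Q}[\langle q,Y\rangle-\psi(q)/\eta_t]$. First-order optimality of $p_t$ gives
$$\langle q,Y_{t-1}\rangle-\psi(q)/\eta_t\le\Phi_t(Y_{t-1})-\mathcal D_\psi(q,p_t)/\eta_t.$$
Adding $\langle q,y_t\rangle$ and maximizing over $q$ gives $\Phi_t(Y_t)\le\Phi_t(Y_{t-1})+\langle p_t,y_t\rangle+b_t$. Summing over $t$, with $\Phi_{t+1}\le\Phi_t$ and $\Phi_1(0)\le0$, proves (8).

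In both applications, $Q$ contains the uniform vector and $\psi$ has slope $-\infty$ at a zero coordinate. Hence $p_t$ has positive entries, and $\psi$ is differentiable there.

**Proof of Lemma 2.** Fix $i<D$. Take $Q=P_i$, $y_t=X^{(t)}$ and $\psi(q)=\sum_dq_d\ln(Dq_d)\in[0,\ln(D/i)]$. Then $\mathcal D_\psi$ is the relative entropy. The Gibbs variational formula and Hoeffding's lemma give
$$b_t\le\eta_{i,t}^{-1}\ln\sum_dp_{t,d}e^{\eta_{i,t}y_{t,d}}-\langle p_t,y_t\rangle\le\eta_{i,t}/8.$$
By (8), together with the trivial bound $T$,
$$G_i(S^{(T)})-\sum_t\langle q_i^{(t)},X^{(t)}\rangle\le\beta_i:=\min\{T,\sqrt{T\ln(D/i)}\}.$$
This also holds for $i=D$, where both sides vanish. The vector $\beta$ is non-increasing, so $\beta_i\le G_i(\beta)$. Multiplying by $v_i$, summing and using (2), we get $G(S^{(T)})-\sum_tc_t\le G(\beta)=T\varepsilon_2$. ∎

**Proof of Lemma 3.** Take $Q=\mathcal A$, $y_t=-\hat c^{(t)}$, $\eta_t=t^{-1/2}$ and $\psi(q)=2\sqrt K-2\sum_k\sqrt{q_k}$. Then $\mathcal D_\psi(q,p)=\sum_k(\sqrt{q_k}-\sqrt{p_k})^2/\sqrt{p_k}$. For scalars $p,\eta>0$ and $q,z\ge0$,
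$$(p-q)z\le2\sqrt p(\sqrt p-\sqrt q)z\le\eta p^{3/2}z^2+\frac{(\sqrt p-\sqrt q)^2}{\eta\sqrt p}.$$
Write $a_t=\alpha_{k_t}^{(t)}$ and $\xi_t=\gamma_t/(a_t+\gamma_t)$. Since $\eta_t^2\le K\gamma_t^2$, it follows that
$$b_t\le\frac{\eta_t}{\sqrt{a_t+\gamma_t}}\le\frac{\xi_t}2+\frac{\eta_t^2}{2\gamma_t}\le\frac{\xi_t+K\gamma_t}2.$$
Also $c_t-\langle\alpha^{(t)},\hat c^{(t)}\rangle=c_t\xi_t\le\xi_t$. Put $B=\sqrt{KT\ell}=T\varepsilon_1$, so that $\sum_tK\gamma_t\le2B$ and $\psi(\alpha^*)/\eta_T\le2B$. Then (8) gives
$$\sum_tc_t\le\sum_t\langle\alpha^*,\hat c^{(t)}\rangle+3B+\frac32\sum_t\xi_t.\tag{9}$$

The variable $\xi_t\in[0,1]$ has conditional mean at most $K\gamma_t$. So $e^{\xi_t}$ has conditional mean at most $\exp((e-1)K\gamma_t)$. By Markov's inequality, with probability at least $1-e^{-\ell}=1-\delta/4$,
$$\sum_t\xi_t\le2(e-1)B+\ell\le4.5B.$$

For the first sum on the right of (9), we use the argument of Neu (2015). With $z=\gamma_Tc_t/a_t$, we have
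$$\frac{\gamma_Tc_t}{a_t+\gamma_t}\le\frac z{1+z}\le\ln(1+z).$$
Therefore $\exp(\gamma_T\langle\alpha^*,\hat c^{(t)}\rangle)\le(1+z)^{\alpha^*_{k_t}}\le1+\alpha^*_{k_t}z$. The conditional mean of the last expression is $1+\gamma_T\langle\lambda^{(t)},\mu\alpha^*\rangle$, which is at most $e^{\gamma_TG^*}$ by (2). By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t\langle\alpha^*,\hat c^{(t)}\rangle\le TG^*+\ell/\gamma_T=TG^*+B.$$
Substituting both bounds into (9) gives $\sum_tc_t\le TG^*+11B$. ∎

## B. Proof of Theorem 2

**Case 1: $\varepsilon_2\le12\varepsilon_1$.** Here $\rho\le13\varepsilon_1$. Put $\varepsilon=\varepsilon_1/8$, and let every cost vector be a Bernoulli variable times $\mathbf 1$.

Under $\mathbb P_0$, all arms have parameter $1/2$. Choose $j$ with $\mathbb E_0\bar\alpha_j\le1/K$, so that $\mathbb E_0N_j^{(T)}\le T/K$. Under $\mathbb P_j$, the parameter of arm $j$ is lowered to $1/2-\varepsilon$. By the chain rule,
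$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le-\frac T{2K}\ln(1-4\varepsilon^2)\le\frac{8T\varepsilon^2}{3K}\le\frac\ell{24}.$$
For any event $E$, data processing gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\ge\mathbb P_0(E)\ln(1/\mathbb P_j(E))-\ln2$. So $\mathbb P_0(E)\ge1/3$ implies
$$\mathbb P_j(E)\ge\tfrac18(\delta/4)^{1/8}>\delta,$$
where we used $\delta\le1/16$.

The events $\{S_1^{(T)}\ge T/2\}$ and $\{\bar\alpha_j\le3/4\}$ both have $\mathbb P_0$-probability at least $1/3$, by symmetry and by Markov's inequality respectively. Under $\mathbb P_j$, the first implies $R^{(T)}\ge\varepsilon$ and the second implies $\bar R^{(T)}\ge\varepsilon/4$. Finally, $\varepsilon/4\ge\rho/416$.

**Case 2: $\varepsilon_2>12\varepsilon_1$.** Here $\rho\le13\varepsilon_2/12$ and $T^{-1/2}\le\varepsilon_1<\varepsilon_2/12$.

For each $j\ge1$ with $32^j\le D$, form a group of $16^j$ blocks, each of $\lfloor D/32^j\rfloor$ coordinates. All blocks can be taken disjoint, because $\sum_jD2^{-j}\le D$. Under the cost distribution $Q_0$, the coordinates of each block share one fair Bernoulli variable, and different blocks are independent. The remaining coordinates equal $1/2$.

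Choose one block in each group, uniformly and independently. Raise the parameter of the block chosen in group $j$ by $u_j=\frac12\min\{1,\sqrt{j/T}\}$. This gives a distribution $Q_\theta$ with mean $\frac12\mathbf 1+\theta$, where $\theta\ge0$. The value $G(\theta)$ does not depend on the blocks chosen.

*The shift is costly.* For $d\in[D]$, let $j=\lfloor\log_{32}(D/d)\rfloor$, and set $u_0=0$. If $j\ge1$, the blocks of group $j$ have at least $d$ coordinates. So $\theta_{(d)}\ge u_j$ in all cases. Since $\ln(D/d)\le4(j+1)$,
$$\min\{1,\sqrt{\ln(D/d)/T}\}\le4u_j+2T^{-1/2}.$$
Summing with weights $w_d$ gives $G(\theta)\ge\varepsilon_2/4-T^{-1/2}/2\ge5\varepsilon_2/24$.

*The shift is hard to detect.* We use the second moment method (Ingster and Suslina, 2003). The likelihood ratios of distinct blocks are independent under $Q_0$ and have mean $1$. Therefore
$$1+\chi^2(\mathbb E_\theta Q_\theta^{\otimes T},Q_0^{\otimes T})=\prod_j\Big(1+\frac{(1+4u_j^2)^T-1}{16^j}\Big)\le\exp\sum_{j\ge1}(e/16)^j<\frac54.$$
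The total variation distance between these two laws is at most $\frac12\sqrt{\chi^2}<1/4$.

*Regret.* Take $\lambda\in P$ with $\langle\lambda,\theta\rangle=G(\theta)$. Under $Q_\theta^{\otimes T}$, the variable $\langle\lambda,S^{(T)}/T\rangle$ has mean $1/2+G(\theta)$ and variance at most $1/(4T)$. By Chebyshev's inequality, the event
$$G(S^{(T)}/T)\ge1/2+G(\theta)-T^{-1/2}$$
has probability at least $3/4$. This event is the same for all $\theta$, so it has probability at least $1/2$ under $Q_0^{\otimes T}$. Hence, when all arms follow $Q_0$, we have $R^{(T)}\ge\varepsilon_2/8$ with probability at least $1/2$.

*Pseudo-regret.* When all arms follow $Q_0$, one of the sets $I=\{1\}$ and $I=\{2,\dots,K\}$ satisfies $\mathbb P(\sum_{k\in I}\bar\alpha_k\ge1/2)\ge1/2$. Now give all arms in $I$ the same distribution $Q_\theta$. Their pulls can be served from a single list of $T$ samples, independent of all other randomness. By the total variation bound, the event keeps probability at least $1/4$ on average over $\theta$, and hence for some $\theta$. On that instance $G^*=1/2$, and on that event
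$$\bar R^{(T)}=G(\theta)\sum_{k\in I}\bar\alpha_k\ge\varepsilon_2/10.$$

Both lower bounds exceed $\rho/416$. ∎

## C. End of the proof of Theorem 3

Divide the rounds $t>K$ into $K+1$ classes. Round $t$ belongs to class $k_t$ if $\nu_t=N_{k_t}^{(t-1)}$, and to class $0$ otherwise. Within each class, the values $\nu_t$ are distinct positive integers. Put $A=8KD/\delta$. Since $\sqrt n\,\phi(n)$ increases,
$$\sum_{i\le n}\phi(i)\le2n\phi(n)=\sqrt{2n\ln(An^2)}.\tag{10}$$

Drop the indicators in (7), apply (10) to each class, and use Cauchy–Schwarz. This bounds (7) by
$$K+6s\sqrt{2(K+1)T\ln(AT^2)}\le12s\sqrt{KT\ln(AT^2)},$$
which is the second expression in $C_T(\delta)$.

For the first expression, fix a class. Let $\Delta=\Delta_k$ for class $k\ge1$, and $\Delta=\min_k\Delta_k$ for class $0$. Let $n$ be the largest positive integer with $6s\phi(n)\ge\Delta$. If there is none, the class contributes nothing. Otherwise put $y=\ln(An^2)=2n\phi(n)^2$. By (10), the class contributes at most
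$$12sn\phi(n)=6sy/\phi(n)\le36s^2y/\Delta.$$

We have $n\le18s^2y/\Delta^2\le36KDy/\Delta^2$. Substituting this into $y=\ln A+2\ln n$ and using $2\ln y\le y/2+1$ gives
$$y\le2\ln A+4\ln\frac{36KD}{\Delta^2}+2\le8\ln\frac{16KD}{\delta\Delta}.$$
The bound for class $0$ equals the bound for one of the other classes. Hence (7) is at most
$$K+576s^2\sum_k\frac1{\Delta_k}\ln\frac{16KD}{\delta\Delta_k}\le600s^2\sum_k\frac1{\Delta_k}\ln\frac{16KD}{\delta\Delta_k}.\qquad∎$$

## D. Proof of Theorem 4

Write $M=M^{(T)}$ and $N=N^{(T)}$. By the Azuma–Hoeffding inequality, $\mathbb P(\|M\|_\infty>\kappa T/2)\le2De^{-\kappa^2T/2}$. So Proposition 1 and Theorem 3 show that, with probability $1-O(1/T)$, MO-RS satisfies
$$h(M)\le TR^{(T)}\le h(M)+O(\ln T).\tag{11}$$
Both $h(M)$ and $TR^{(T)}$ lie in $[-T,T]$. Taking expectations proves the first claim.

**Part (i).** If $\Lambda^*$ is a point, then $h$ is linear, and $\mathbb Eh(M)=0$ for every learner. Proposition 1 and the first claim give the stated inequalities.

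It remains to show that this case is generic. Adding a vector $x$ to every column of $\mu$ turns $\Lambda^*$ into the set of maximizers of $\langle\lambda,x\rangle+g(\lambda)$ over $P$. By (3), each maximizer is a subgradient at $x$ of the finite convex function $V(\cdot,1)$. This function is differentiable almost everywhere, so the maximizer is unique for almost every $x$. The set of matrices with several dual optima is semialgebraic, hence measurable. By Fubini's theorem it is null.

**Part (ii).** Let $Y_{k,1},Y_{k,2},\dots$ be the successive samples of arm $k$, all drawn in advance. For a vector $n$ of nonnegative integers, put
$$W(n)=\sum_k\sum_{i\le n_k}(Y_{k,i}-\mu_k),$$
so that $M=W(N)$. Let $b=K\sqrt{2T\ln T}$, and let $\mathcal E$ be the event that $\|W(n)\|_\infty\le b$ for all $n\in\{0,\dots,T\}^K$. Hoeffding's inequality, applied to each arm, coordinate and sample size, gives $\mathbb P(\mathcal E^c)\le2KDT^{-3}$.

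*Localizing the counts.* There is $c>0$ such that $G(\mu\alpha)-G^*\ge c\|\alpha-\alpha^*\|_\infty$ on $\mathcal A$. Indeed, $\mathcal A$ is covered by finitely many polytopes on which $G(\mu\alpha)$ is linear. Since $\alpha^*$ is unique, some $c>0$ works at all their vertices, and convexity of the norm extends the inequality to each polytope.

Define
$$n_k^+=\lceil T\alpha_k^*+3b/c\rceil,\qquad n_k^-=\max\{0,\lfloor T\alpha_k^*-3b/c\rfloor\}.$$
On $\mathcal E$, every learner has $TR^{(T)}\ge c\|N-T\alpha^*\|_\infty-b$. Thus, on $\mathcal E$,
$$n^-\le N\le n^+\quad\text{or}\quad TR^{(T)}>2b.\tag{12}$$
Here and below, inequalities and maxima $\vee$ between vectors are componentwise.

*Upper bound for MO-RS.* For large $T$, (11) and $\mathcal E$ together imply $TR^{(T)}\le2b$. By (12), $N\le n^+$ with probability $1-O(1/T)$. Given the history of the $T$ rounds, the unused samples keep their original laws. So the conditional mean of $W(N\vee n^+)$ is $M$, and Jensen's inequality gives
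$$\mathbb Eh(M)\le\mathbb Eh(W(N\vee n^+))=\mathbb Eh(W(n^+))+O(1).$$
Hence $T\,\mathbb ER^{(T)}\le\mathbb Eh(W(n^+))+O(\ln T)$.

*Lower bound for any learner.* On $\mathcal E$ we have $TR^{(T)}\ge h(W(N\vee n^-))$. If $N\ge n^-$, this is Proposition 1. Otherwise it follows from (12), because the right side is at most $b$. Next,
$$W(N\vee n^-)-W(n^-)=\sum_k\sum_{n_k^-<i\le T}\mathbb I\{N_k\ge i\}(Y_{k,i}-\mu_k).$$
The event $\{N_k\ge i\}$ does not depend on $Y_{k,i}$. So this difference has mean zero given the first $n_k^-$ samples of each arm $k$. Jensen's inequality gives $\mathbb Eh(W(N\vee n^-))\ge\mathbb Eh(W(n^-))$. The event $\mathcal E^c$ contributes $O(1)$ uniformly over learners, and therefore
$$T\,\mathrm{OPT}_T\ge\mathbb Eh(W(n^-))-O(1).$$

*Gaussian approximation.* We use the main theorem of Zhai (2018). Consider a sum of $n\ge1$ i.i.d. centered vectors in $\mathbb R^D$, each of Euclidean norm at most $\beta$. Its quadratic Wasserstein distance to the centered Gaussian with the same covariance is at most $C\sqrt D\,\beta(1+\ln n)$, where $C$ is universal.

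Apply this to each arm, with $\beta=\sqrt D$. Since $h$ is $1$-Lipschitz,
$$\mathbb Eh(W(n^\pm))=\mathbb Eh(Z^\pm)+O(\ln T),\qquad Z^\pm\sim\mathcal N\Big(0,\sum_kn_k^\pm\Sigma_k\Big).$$
Because $\Sigma$ is positive definite, both covariances lie between $(1-\epsilon)T\Sigma$ and $(1+\epsilon)T\Sigma$ in the semidefinite order, with $\epsilon=O(\sqrt{\ln T/T})$. Adding an independent centered Gaussian cannot decrease the expectation of a convex function. By positive homogeneity of $h$, for large $T$,
$$\sqrt{(1-\epsilon)T}\,\mathbb Eh(Z)\le\mathbb Eh(Z^\pm)\le\sqrt{(1+\epsilon)T}\,\mathbb Eh(Z).$$
So $\mathbb Eh(W(n^\pm))=\sqrt T\,\mathbb Eh(Z)+O(\ln T)$. Together with the upper bound, the lower bound and $\mathrm{OPT}_T\le\mathbb ER^{(T)}$, this proves (ii). ∎
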